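# The Sample Complexity of Agent Outcome Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who publishes a linear decision rule can induce strategic agents to improve their true outcomes, but must experiment to learn which rule does so best. With $d$ visible features, Shavit, Edelman and Axelrod (2020) find an $\epsilon$-optimal rule using $d+1$ rounds and $O(d^3/\epsilon^2)$ samples in total. Standard linear bandit analysis lowers this to $O(d^2/\epsilon^2)$. We go below the bandit rate by using the movement of the agents' features to steer the experiments. If agents have $k\le d$ actions and the effort conversion matrix has norm at most one, the minimax number of samples is
$$\Theta\!\left(\frac{dk}{\epsilon^2}+\frac{d}{\epsilon^4}\log\big(1+d\epsilon^2\big)\right).$$
For fixed $k$ and $\epsilon$, our algorithm uses $O(\log d)$ rounds and $O(d\log d)$ samples, whereas every non-adaptive or outcome-only algorithm needs $\Omega(d^2)$ samples. The algorithm is efficient, allows arbitrary hidden features, and needs only a second moment bound on the feature distribution.

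## 1 Introduction

Institutions record far more about people than people can separately control. A tutoring service may log thousands of indicators for each student. A student who wants a better score, however, chooses among a few activities, such as attending sessions, solving exercises or memorizing old answers. Each activity moves many indicators at once, and only some activities produce learning.

Suppose the service wants the scoring rule that produces the most learning. It does not know what the activities do, so it must try rules on real students. Should the cost of these trials be governed by the number of indicators or by the number of activities?

Shavit, Edelman and Axelrod (2020) formalized this task as *agent outcome maximization*. Their Theorem 1 tests one rule per visible feature and records the average outcome under each. It takes $d+1$ rounds of $O(\lambda d^2/\epsilon^2)$ agents each, where $\lambda$ bounds the second moment matrix of the features.

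That algorithm discards the observed features, and there is an apparent reason to do so. When actions also move hidden features, regressing outcomes on visible features need not reveal anything causal. But the visible features still show *which rules agents respond to*, and a rule that induces little effort cannot change outcomes much. We use this observation to remove the noise from a very rough estimate of the best rule, and we prove that the resulting sample complexity is optimal.

### 1.1 Summary of Results

Section 2 describes the setting. Let $k\le d$ be the number of actions, let $L$ bound the outcome gained per unit of effort, and put $\kappa=L^4/\epsilon^2$.

Section 3 gives an algorithm with a tuning parameter $m$. The table shows its cost up to absolute constants.

| Method | Rounds | Total samples |
|---|---|---|
| Shavit et al. (2020) | $d$ | $\lambda d^3/\epsilon^2$ |
| Linear bandit analysis | $d$ | $\lambda d^2/\epsilon^2$ |
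| Theorem 1 with $m=k$ | $k\log(ed/k)$ | $(\lambda d/\epsilon^2)\big(k+\kappa\log(d/k)\big)$ |
| Theorem 1 with $m\approx\min(d,k+\kappa)$ | $m\log(ed/m)$ | $(\lambda d/\epsilon^2)\big(k+\kappa\log(1+d/\kappa)\big)$ |

The last row is never of larger order than the second in either column. The theorem also covers effort conversion matrices that are only approximately of low rank.

Section 4 shows that the sample bound in the last row is optimal, including its logarithm. It also shows that $\Omega(k)$ rounds are necessary, and it determines the sample complexity under a budget of rounds.

### 1.2 Related Work

**Agent outcomes.** The model and the objective are those of Shavit et al. (2020), who take the effort conversion matrix from Kleinberg and Raghavan (2019). Harris et al. (2022) use published rules as instruments, and obtain an outcome-maximizing rule by regressing outcomes on rules. Bechavod et al. (2022) learn a welfare-maximizing rule from agents' modified features, in a model where labels are linear in the observed features.

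**Linear bandits.** The expected outcome is affine in the rule, so the outcomes alone form a linear bandit on the unit ball. Its minimax regret over $T$ steps has order $d\sqrt T$ (Rusmevichientong and Tsitsiklis, 2010; Zhang, Hadiji and Combes, 2025). The usual analysis of coordinate-wise exploration gives $O(\lambda d^2/\epsilon^2)$ samples. This is the best earlier worst-case bound for our problem that we know of, and we claim no credit for it.

**Spectral methods.** Our first phase is the noisy power method of Hardt and Price (2014), which Huang et al. (2021) applied to low-rank bandits. We analyze it without an eigengap and under second moment assumptions. Projecting onto large eigenvalues by sharpening a soft threshold with a polynomial is an idea of Frostig et al. (2016). Our outer loop follows the pattern of iterative hard thresholding (Blumensath and Davies, 2009). What we add is their combination for this problem, and a way of evaluating the polynomial from noisy products that loses no logarithmic factor.

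**Lower bounds for adaptive queries.** Simchowitz, El Alaoui and Recht (2018) show that the overlap of exact matrix-vector queries with a planted subspace grows at most geometrically. They pass from rank one to higher rank through a determinant potential. Kacham and Woodruff (2023) prove related bounds for noisy matrix sensing. We adapt the strategy of Simchowitz et al. to fresh noise and two observation channels. To avoid logarithmic losses we use the method of mixtures, as in Abbasi-Yadkori, Pál and Szepesvári (2011).

## 2 Problem Setting

An agent has features $x\in\mathbb R^{d'}$, of which $d$ coordinates, written $x_V$, are visible. An action $a\in\mathbb R^k$ costs $\frac12\|a\|^2$ and changes the features to $x+Ma$. The outcome is $y=\langle\omega^*,x+Ma\rangle+\eta$. Let $M_V$ consist of the visible rows of $M$.

As in Theorem 1 of Shavit et al., all agents are strategic, $\|\omega^*\|=1$, the noise $\eta$ is 1-subgaussian, and $\mathbb E[xx^T]\preceq\lambda I$. We take $\lambda\ge1$, which holds automatically under their convention that one feature is constant. The pairs $(x,\eta)$ are i.i.d. across agents. Norms are Euclidean or spectral unless marked otherwise. We write $\sigma_i$ for the $i$th largest singular value, which is zero beyond the rank.

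All decision rules lie in the unit ball of $\mathbb R^d$. Facing a rule $\omega$, an agent maximizes $\langle\omega,x_V+M_Va\rangle-\frac12\|a\|^2$, and so plays $a=M_V^T\omega$. Define
$$A=M_VM_V^T,\qquad \nu=M_VM^T\omega^*.$$

> In each round:
> 1. The decision-maker announces a rule $\omega$ and chooses a batch size.
> 2. That many fresh agents arrive and best-respond.
> 3. For each agent, the decision-maker sees
> $$z=x_V+A\omega,\qquad y=\langle\omega^*,x\rangle+\eta+\langle\nu,\omega\rangle .$$

Each agent is one sample, and sample counts are totals over all rounds.

**Objective.** The *agent outcomes* objective is the expected outcome $\operatorname{AO}(\omega)=\operatorname{AO}(0)+\langle\nu,\omega\rangle$. A rule $\hat\omega$ is *$\epsilon$-optimal* if it is within $\epsilon$ of the maximum, that is, if $\langle\nu,\hat\omega\rangle\ge\|\nu\|-\epsilon$.

Throughout, $L>0$ is an upper bound on $\|M^T\omega^*\|$, the largest change in outcome that a unit action can cause. Any upper bound on $\|M\|$ will do.

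### 2.1 Illustrative example

This informal calculation explains the shape of our bounds. Suppose there is one action. A unit of it raises the outcome by $1$ and moves the visible features by $sw$, where $w$ is an unknown unit vector. Then $\nu=sw$ and $A=s^2ww^T$. The hardest case is $s\approx\epsilon$, since for much smaller $s$ every rule is nearly optimal.

Learning $w$ from outcomes takes about $d^2/\epsilon^2$ samples. With only $md/\epsilon^2$ samples we get a rule whose overlap with $w$ is about $\sqrt{m/d}$.

Now publish this rule to about $d/\epsilon^4$ agents, and take the normalized shift in their mean features as the next rule. The overlap doubles. After about $\log(d/m)$ repetitions it is constant, for a total of $md/\epsilon^2+(d/\epsilon^4)\log(d/m)$ samples.

With several actions this simple iteration fails. It converges to the direction in which agents move most easily, which may be pure gaming. We need to amplify all responsive directions *equally*.

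## 3 Agent Outcome Maximization

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1$, and let $m\in\{1,\dots,d\}$ satisfy $\sigma_{m+1}(M_V)\le c\epsilon/L$. In particular, any $m\ge\min(k,d)$ qualifies. Then Algorithm 1 with $\tau=(\epsilon/(800L))^2$ uses $O(m\log(ed/m))$ rounds and*
$$O\!\left(\frac{\lambda dm}{\epsilon^2}+\frac{\lambda dL^4}{\epsilon^4}\log\frac dm\right)\tag{1}$$
*samples. With probability at least $0.9$, it finds $\hat\nu$ with $\|\hat\nu-\nu\|\le\epsilon/2$ and returns an $\epsilon$-optimal rule. Its running time is polynomial in $d$ and the number of samples.*

The algorithm interacts with agents only through *probes*. To probe $v\ne0$ with size $n$, publish $v/\|v\|$ and $-v/\|v\|$ to $n$ agents each. Then multiply the difference of the two batch means by $\|v\|/2$. Conditionally on the past, this gives:

- an unbiased *feature estimate* of $Av$, with covariance at most $(\lambda\|v\|^2/n)I$;
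- an unbiased *outcome estimate* of $\langle\nu,v\rangle$, with variance at most $2\lambda\|v\|^2/n$.

The second bound uses $\operatorname{Var}(y)\le(\sqrt\lambda+1)^2\le4\lambda$. A probe of $0$ returns zeros. Below, $C$ is a large absolute constant and $\rho$ is a small one.

> **Algorithm 1: Sketch and Filter**
>
> **Input:** $\lambda,\epsilon,m,\tau$.
>
> Set $\theta=\sqrt{m/d}$, $\;p=200^2m$, $\;n_0=\lceil C\lambda d/\epsilon^2\rceil$, $\;t^*=\lceil\log_2(2/\theta)\rceil$, $\;j^*=\lceil\log_4m\rceil$ and $H=4^{j^*}\tau$.
>
> 1. If $p>d$, probe each coordinate vector with size $n_0$. Let $\hat\nu$ be the vector of outcome estimates and go to step 6.
> 2. Let $Q_0$ be an orthonormal basis for the range of a Gaussian $d\times p$ matrix. For $t=0,\dots,t^*$, probe each column of $Q_t$ with size $\lceil C\lambda pd/H^2\rceil$. Let $Q_{t+1}$ have $p$ orthonormal columns whose span contains these feature estimates. Finally put $Q=Q_{t^*+1}$ and $\Pi=QQ^T$.
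> 3. Probe the columns of $Q$ with size $n_0$. Let $\hat\nu_\Pi$ be $Q$ times the vector of outcome estimates.
> 4. Draw $S\in\mathbb R^{d\times p}$ with independent $N(0,1/p)$ entries. Probe the columns of $(I-\Pi)S$ with size $n_0$, and let $b\in\mathbb R^p$ hold the outcome estimates.
> 5. Set $\mu_0=0$. For $j=1,\dots,j^*$, set $\mu_j=\operatorname{Filter}_{4^j}\big(\mu_{j-1}+S(b-S^T\mu_{j-1})\big)$. Put $\hat\nu=\hat\nu_\Pi+\mu_{j^*}$.
> 6. Return $\hat\omega=\hat\nu/\|\hat\nu\|$, or any rule if $\hat\nu=0$.

To define the filter, let $\ell=\lfloor\log_{200}(1/\theta)\rfloor$. This is at least $1$ when $p\le d$. Define the polynomial $\varphi$ and the coefficients $q_i$ by
$$\varphi(f)=\sum_{i=2\ell}^{4\ell}\binom{4\ell}{i}f^i(1-f)^{4\ell-i}=f^{2\ell}\sum_{i=0}^{2\ell}q_if^i .$$

> **Algorithm 2: Spectral Filter**
>
> $\operatorname{Soft}_J(g)$:
> 1. Set $g_0=g$.
> 2. For $i=0,\dots,J-1$, probe $(I-\Pi)g_i$ with size $\lceil2\lambda dJ/(\rho H)^2\rceil$. With $\hat z_i$ the feature estimate, set $g_{i+1}=g_i-(I-\Pi)\hat z_i/H$.
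> 3. Return $g-g_J$.
>
> $\operatorname{Filter}_J(g)$:
> 1. Set $v_0=g$, and $v_t=\operatorname{Soft}_J(v_{t-1})$ for $t=1,\dots,3\ell$.
> 2. Set $w_0=\sum_{i=0}^{2\ell}q_iv_{\ell+i}$, and $w_s=\operatorname{Soft}_J(w_{s-1})$ for $s=1,\dots,\ell$.
> 3. Return $w_\ell$.

*Proof idea.* We have $\nu\nu^T\preceq L^2A$. So the part of $\nu$ in eigenspaces of $A$ below $\tau$ has norm at most $L\sqrt\tau$, and may be discarded. Steps 2 and 3 deal directly with eigenvalues above $H\approx m\tau$, whose eigenvectors are cheap to learn. Learning the eigenvectors between $\tau$ and $H$ would be too expensive, and we never do so.

Instead, step 4 gives a rough estimate $Sb$ of the rest of $\nu$. Its error is large, but it is spread over all $d$ directions, of which at most $m$ matter. The routine Soft approximately keeps large eigenvalues and damps small ones. Merely repeating it would also erode the signal. The polynomial $\varphi$ damps small eigenvalues exponentially in $\ell$, while at most doubling the bias of one call.

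The order of evaluation matters because the $q_i$ are exponentially large. The first $\ell$ calls shrink the input before these coefficients amplify any noise. The last $\ell$ calls remove the noise that they do amplify. The complete proof is in Appendix A.1. ∎

**Remark 1 (many actions).** If $\|M\|_F\le L$, then $\sigma_{m+1}(M_V)^2\le L^2/m$. Hence $m=\min(d,\lceil\kappa/c^2\rceil)$ qualifies, where $\kappa=L^4/\epsilon^2$. For $\kappa\ge1$ this gives $O\big(\lambda d\kappa\epsilon^{-2}\log(1+d/\kappa)\big)$ samples, however many actions there are.

**Remark 2 (no knowledge of $M$).** A decision-maker who knows only $\lambda$ and its budgets of rounds and samples can nearly match Theorem 1. One procedure returns an $\epsilon$-optimal rule with probability $0.8$ whenever, for some $m\ge\min(k,d)$, the budgets are at least large constant multiples of $m\log(ed/m)$ and of $\log(2d)$ times (1). See the end of Appendix A.1.

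**Remark 3 (high probability).** Run Algorithm 1 independently $O(\log(1/\delta))$ times with accuracy $\epsilon/3$. Select an estimate $\hat\nu$ that is within $\epsilon/3$ of more than half of the estimates. By Hoeffding's inequality, with probability $1-\delta$ more than half are within $\epsilon/6$ of $\nu$. In that case such an estimate exists, and it is within $\epsilon/2$ of $\nu$.

## 4 Lower Bounds

Call an algorithm *successful* if it returns an $\epsilon$-optimal rule with probability at least $2/3$ on every instance of Section 2 with $k$ actions and $\|M\|\le L$. It may know $k$, $L$ and $\lambda$. It is *non-adaptive* if its experimental rules and batch sizes do not depend on its observations.

**Theorem 2.** *Let $d$ exceed an absolute constant, let $1\le k\le d$ and $0<\epsilon\le L^2/100$, and put $\kappa=L^4/\epsilon^2$. Suppose a successful algorithm always uses at most $r\ge1$ rounds and at most $N$ samples. Then:*

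*(a) $r\ge 3k/8-1$.*

*(b) $N=\Omega\Big(\dfrac{\lambda d\kappa}{\epsilon^2}\,\max\Big\{\log\Big(1+\dfrac d\kappa\Big),\ \log\dfrac{d}{504\,r}\Big\}\Big)$.*

*(c) $N=\Omega(\lambda dk/\epsilon^2)$.*

*(d) If the algorithm is non-adaptive, or if it ignores the observed features, then $N=\Omega(\lambda d^2/\epsilon^2)$, even when $k=1$.*

*Proof idea.* We plant a random $k$-dimensional subspace in which agents move weakly, and we let the outcome equal a single hidden feature. For $k=1$, outcomes increase the squared overlap between the rule and the planted direction at most linearly in time. Features increase it at most exponentially. Solving this recursion gives (b) and (d).

Part (c) is harder, because an algorithm may be able to afford learning a few planted directions almost exactly. We show that each sample still adds only $O(\epsilon^2/(\lambda d))$ to a log-determinant that measures progress across all $k$ directions. Success requires this quantity to reach $\Omega(k)$. The complete proof is in Appendix A.2. ∎

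**Corollary 1.** *Under the assumptions of Theorem 2 and with $\epsilon\le1$, the least number of samples used by a successful algorithm is*
$$\Theta\!\left(\frac{\lambda d}{\epsilon^2}\Big(k+\kappa\log\Big(1+\frac d\kappa\Big)\Big)\right).$$
*If only $r$ rounds are allowed, where $C'k\log(ed/k)\le r\le d/C'$ for a large absolute constant $C'$, it is*
$$\Theta\!\left(\frac{\lambda d}{\epsilon^2}\Big(k+\kappa\log\Big(1+\frac d{\min(\kappa,r)}\Big)\Big)\right).$$

The proof is in Appendix A.3.

## 5 Discussion

Observing features improves on the bandit rate exactly when both $k$ and $L^4/\epsilon^2$ are small compared with $d$. In that regime a decision-maker can record many features at a nearly linear cost in samples and a logarithmic cost in rounds. The gain requires adaptivity, so the fully parallel deployment of Shavit et al. must be given up.

Some questions remain. Our bounds on the least number of rounds differ by a factor of $\log(ed/k)$. We do not know whether the extra logarithm in Remark 2 is necessary. Our constants are very large, as they were chosen to keep the proofs short. Finally, the algorithm relies on quadratic costs, which make the agents' response linear.

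## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Y. Bechavod, C. Podimata, Z. S. Wu and J. Ziani. Information discrepancy in strategic learning. ICML, 2022.
- T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis*, 2009.
- R. Frostig, C. Musco, C. Musco and A. Sidford. Principal component projection without principal component analysis. ICML, 2016.
- M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. NeurIPS, 2014.
- K. Harris, D. Ngo, L. Stapleton, H. Heidari and Z. S. Wu. Strategic instrumental variable regression: recovering causal relationships from strategic responses. ICML, 2022.
- B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.
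- P. Kacham and D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
- J. Kleinberg and M. Raghavan. How do classifiers induce agents to invest effort strategically? EC, 2019.
- P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.
- Y. Shavit, B. Edelman and B. Axelrod. Causal strategic linear regression. ICML, 2020. arXiv:2002.10066.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- R. Zhang, H. Hadiji and R. Combes. Linear bandits on ellipsoids: minimax optimal algorithms. COLT, 2025.

## A Appendix

We use the following standard fact (Vershynin, 2012, Corollary 5.35).

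**Fact.** For $n_1\ge n_2$ and $t\ge0$, all singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, with probability at least $1-2e^{-t^2/2}$.

### A.1 Agent Outcomes

We prove a statement in which $\tau$ is a free parameter.

**Proposition 1.** *For any $\epsilon,\tau>0$, Algorithm 1 uses $O(m\log(ed/m))$ rounds and*
$$O\big(\lambda dm\epsilon^{-2}+\lambda d\tau^{-2}\log(d/m)+d\big)$$
*samples. If $\sigma_{m+1}(A)\le\rho\tau$, then $\|\hat\nu-\nu\|\le\epsilon/4+200L\sqrt\tau$ with probability at least $0.9$.*

*Proof of Theorem 1.* Take $c=\sqrt\rho/800$. Then $\sigma_{m+1}(A)=\sigma_{m+1}(M_V)^2\le\rho\tau$, and Proposition 1 gives $\|\hat\nu-\nu\|\le\epsilon/2$. Hence
$$\langle\nu,\hat\omega\rangle\ge\|\hat\nu\|-\epsilon/2\ge\|\nu\|-\epsilon .$$
The additive $d$ in the sample count is absorbed because $\epsilon\le1\le\lambda$. ∎

If $p>d$, Proposition 1 is immediate. Step 1 uses $2d=O(m)$ rounds and $2dn_0$ samples. It has $\mathbb E\|\hat\nu-\nu\|^2\le2\epsilon^2/C$, and Markov's inequality applies.

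From now on assume $p\le d$. We require $\rho\le200^{-5}$, and we note that
$$200^{-2\ell}\le\theta\le200^{-\ell}.$$
Let $U\in\mathbb R^{d\times m}$ be fixed with orthonormal columns, and let $S\in\mathbb R^{d\times p}$ have independent $N(0,1/p)$ entries. The Fact with $t=4$ shows that, with probability at least $0.998$,
$$\|S\|\le3\sqrt{d/p}\le1/\theta,\qquad \tfrac{39}{40}\le\sigma_m(U^TS)\le\sigma_1(U^TS)\le\tfrac{41}{40}.\tag{2}$$

The proof rests on three lemmas. The first analyzes step 2.

**Lemma 1.** *If $\sigma_{m+1}(A)\le H/1600$, then $\|(I-\Pi)A\|\le H$ with probability at least $0.97$.*

*Proof.* Put $T=H/200$, so that $\sigma_{m+1}(A)\le T/8$. Let $U$ hold the top $m$ eigenvectors of $A$. Let $U_1$ hold those with eigenvalue above $T$, and let $\Lambda$ be the diagonal matrix of these eigenvalues. If there are none, the claim is trivial. Put $P_2=UU^T-U_1U_1^T$.

Write the feature estimates in iteration $t$ as $AQ_t+E_t$, and let $c_0=1/2000$. For large $C$, conditionally on the past,
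$$\mathbb E\|E_t\|_F^2\le(c_0T)^2,\qquad\mathbb E\|U^TE_t\|_F^2\le(c_0\theta T)^2.$$

We construct matrices $X_t$ with columns in the range of $Q_t$ and with $U_1^TX_t=I$. Scale the starting Gaussian matrix $S'$ to have $N(0,1/p)$ entries, and condition on a value of it satisfying (2). Set $X_0=S'(U^TS')^+U^TU_1$. Then $UU^TX_0=U_1$ and $\|X_0\|\le2/\theta$.

Given $X_t$, define
$$D_t=E_tQ_t^TX_t,\qquad Z_t=AX_t+D_t-U_1\Lambda,$$
$$R_t=\|X_t\|,\qquad s_t=\|P_2X_t\|,\qquad\delta_t=\|U^TD_t\|/T .$$
The columns of $U_1\Lambda+Z_t=(AQ_t+E_t)Q_t^TX_t$ lie in the range of $Q_{t+1}$. Since $Z_t=AP_2X_t+A(I-UU^T)X_t+D_t$, we have
$$\|Z_t\|\le T(s_t+R_t/8)+\|E_t\|R_t,\qquad\|P_2Z_t\|\le T(s_t+\delta_t),\qquad\|U_1^TZ_t\|\le T\delta_t.\tag{3}$$

Let $\mathcal E_t$ be the event that the construction has reached time $t$ with $\sum_{i<t}\delta_i\le1/2$. On $\mathcal E_{t+1}$ define
$$X_{t+1}=(U_1\Lambda+Z_t)(\Lambda+U_1^TZ_t)^{-1}=U_1+(I-U_1U_1^T)Z_t(\Lambda+U_1^TZ_t)^{-1}.$$
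The inverse exists and has norm at most $1/(T(1-\delta_t))$. By (3), $1+s_{t+1}\le(1+s_t)/(1-\delta_t)$. Since $s_0=0$, it follows that $s_t\le1$ on $\mathcal E_t$. Using (3) again, on $\mathcal E_{t+1}$,
$$R_{t+1}\le3+\big(\tfrac14+2\|E_t\|/T\big)R_t .$$
So $\bar R_t=\mathbb E[R_t1_{\mathcal E_t}]$ satisfies $\bar R_{t+1}\le3+\bar R_t/2$. Therefore $\bar R_t\le6+2^{1-t}/\theta$, and in particular $\bar R_{t^*}\le7$.

By Markov's inequality and $\theta t^*\le1$,
$$\Pr(\mathcal E_{t^*}^c)\le2\sum_{t<t^*}\mathbb E[\delta_t1_{\mathcal E_t}]\le2c_0\theta\,(6t^*+4/\theta)\le0.01 .$$
Also, (3) gives $\mathbb E[\|Z_{t^*}\|1_{\mathcal E_{t^*}}]\le T(1+7/8+7c_0)\le2T$. Counting the failure of (2), with probability at least $0.97$ the event $\mathcal E_{t^*}$ holds and $\|Z_{t^*}\|\le199T$. In that case $(I-\Pi)(U_1\Lambda+Z_{t^*})=0$, so
$$\|(I-\Pi)A\|\le\|(I-\Pi)U_1\Lambda\|+T\le\|Z_{t^*}\|+T\le H.\qquad∎$$

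Assume $\sigma_{m+1}(A)\le\rho\tau$. Lemma 1 applies because $\tau\le H$. Condition on a $\Pi$ satisfying its conclusion, and put
$$B=(I-\Pi)A(I-\Pi),\qquad\mu=(I-\Pi)\nu .$$
Then $0\preceq B\preceq HI$ and $\sigma_{m+1}(B)\le\rho\tau$. Since $\|M^T\omega^*\|\le L$, we also have $\mu\mu^T\preceq L^2B$. Let $P$ project onto the top $m$ eigenvectors of $B$, and let $P^\perp=I-P$.

For a positive integer $J\le H/\tau$, define
$$K=I-B/H,\qquad F=I-K^J,\qquad|g|^2=\frac1J\sum_{i<J}\|K^ig\|^2 .$$
These objects satisfy $0\preceq F\preceq I$, $\;\|FP^\perp\|\le J\rho\tau/H\le\rho$, and $\|(I-F)g\|\le|g|\le\|g\|$. For any $X$ commuting with $B$, we have $|Xg|\le\|X\|\,|g|$.

Finally, $\mu\mu^T\preceq L^2B$ and the bound $a\sum_{i<J}(1-a/H)^{2i}\le H$ for $a\in[0,H]$ give
$$\|\mu\|\le L\sqrt H,\qquad\|P^\perp\mu\|\le L\sqrt{\rho\tau},\qquad|\mu|\le L\sqrt{H/J}.\tag{4}$$

The second lemma says that the noise of Soft scales with the weaker norm $|\cdot|$.

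**Lemma 2.** *Conditionally on the past, $\operatorname{Soft}_J(g)=Fg+\zeta$, where $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^T\preceq(\rho^2|g|^2/d)I$.*

*Proof.* Let $n$ be the probe size. We have $g_{i+1}=Kg_i-\xi_i/H$, where the $\xi_i$ are martingale differences with $\mathbb E\xi_i\xi_i^T\preceq(\lambda/n)\,\mathbb E\|g_i\|^2I$. Let $\Gamma=\sum_{i<J}\mathbb E\|g_i\|^2$, which is finite. For $i\le J$, the vector
$$g_i-K^ig=-\frac1H\sum_{s<i}K^{i-1-s}\xi_s$$
has mean zero and covariance at most $\frac{\lambda\Gamma}{nH^2}I\preceq\frac{\rho^2\Gamma}{2dJ}I$. Taking traces and summing over $i<J$ gives $\Gamma\le J|g|^2+\rho^2\Gamma/2$, so $\Gamma\le2J|g|^2$. The case $i=J$ is the claim. ∎

On $[0,1]$, the value $\varphi(f)$ is the probability of at least $2\ell$ successes in $4\ell$ independent trials with success probability $f$. Consequently
$$1-\varphi(f)\le2(1-f),\qquad0\le\varphi(f)\le(4f)^i\ \ (0\le i\le2\ell),\qquad\sum_i|q_i|\le81^\ell .\tag{5}$$
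The first bound is Markov's inequality for the number of failures. The second follows from $\varphi\le\min\{1,2^{4\ell}f^{2\ell}\}$. The third follows from $\sum_i\binom{4\ell}i2^{4\ell-i}\le3^{4\ell}$.

The third lemma shows that the filter tolerates an input whose $P^\perp$ part is $1/\theta$ times larger than its $P$ part.

**Lemma 3.** *Fix $g$, and let $\alpha=|Pg|+\theta\|P^\perp g\|$. Then $\|\varphi(F)P^\perp g\|\le\rho\theta\alpha$. Moreover $\operatorname{Filter}_J(g)=\varphi(F)g+\zeta$, where*
$$\mathbb E\|\zeta\|^2\le(1300\rho\alpha)^2,\qquad\mathbb E[P^\perp\zeta\zeta^TP^\perp]\preceq\frac{(1300\rho\alpha)^2}{d}I .$$

*Proof.* The first claim holds because $\|\varphi(F)P^\perp\|\le(4\rho)^{2\ell}\le\rho\theta^2$.

For a random vector $X$, write $[X]=(\mathbb E|X|^2)^{1/2}$. By Lemma 2, a call to Soft on input $X$ adds noise with covariance at most $(\rho^2[X]^2/d)I$. This noise has root-mean-square Euclidean norm at most $\rho[X]$. For its $P$ part the bound is $\rho\theta[X]$. The noises of different calls are uncorrelated. Write
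$$v_t=Fv_{t-1}+\zeta_t,\qquad w_s=Fw_{s-1}+\zeta_s'.$$

*The first $3\ell$ calls.* Let $a_t=[Pv_t]$, $\;c_t=[P^\perp v_t]$ and $u_t=a_t+c_t$. Then
$$a_t\le a_{t-1}+\rho\theta u_{t-1},\qquad c_t\le2\rho u_{t-1}.$$
Hence $a_t+\theta c_t\le(1+3\rho\theta)(a_{t-1}+\theta c_{t-1})$. Since $a_0+\theta c_0\le\alpha$ and $\ell\theta\le1$, we get $a_t\le2\alpha$ for $t\le3\ell$. So $u_t\le2\alpha+2\rho u_{t-1}$, and
$$u_t\le4\alpha+(2\rho)^t\alpha/\theta .\tag{6}$$
In particular, $u_t\le5\alpha$ for $t\ge\ell$.

*The linear combination.* For $0\le j\le\ell$,
$$F^jw_0=h_{0,j}(F)g+\sum_{t=1}^{3\ell}h_{t,j}(F)\zeta_t,\qquad h_{t,j}(f)=f^j\sum_{i:\ \ell+i\ge t}q_if^{\ell+i-t}.$$
By (5), $|h_{t,j}(f)|\le81^\ell f^j$ on $[0,1]$. For $t\le\ell$ we have $h_{t,j}(f)=\varphi(f)/f^{t+\ell-j}$, so also $|h_{t,j}(f)|\le4^{t+\ell-j}$.

By (6), the $P$ part of the sum over $t$ therefore has root-mean-square Euclidean norm at most
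$$\rho\theta\Big(\sum_{t=1}^{\ell}4^{t+\ell-j}u_{t-1}+2\ell\cdot81^\ell\cdot5\alpha\Big)\le11\cdot4^{\ell-j}\rho\alpha .\tag{7}$$
Here we used $4\theta\sum_{t=1}^{\ell}4^t\le1$, $\;4\sum_{t\ge1}(8\rho)^{t-1}\le5$ and $2\ell\,81^\ell\theta\le1$. We also have $[P^\perp F^jw_0]\le\rho^j[w_0]\le5\rho^j81^\ell\alpha$. Together these give
$$[F^jw_0]\le(1+11\rho)4^{\ell-j}\alpha+5\rho^j81^\ell\alpha\le7\cdot81^{\ell-j}\alpha .$$

*The last $\ell$ calls.* From $w_j=F^jw_0+\sum_{s=1}^jF^{j-s}\zeta_s'$ we get
$$[w_j]\le7\cdot81^{\ell-j}\alpha+\sum_{s=1}^j\rho(\theta+\rho^{j-s})[w_{s-1}].$$
We claim that $[w_j]\le8\cdot81^{\ell-j}\alpha$. If this holds for all indices below $j$, then
$$\sum_{s=1}^j\rho\theta[w_{s-1}]\le16\rho\alpha,\qquad\sum_{s=1}^j\rho^{j-s+1}[w_{s-1}]\le8\cdot81^{\ell-j}\alpha\sum_{i\ge1}(81\rho)^i\le1296\rho\,81^{\ell-j}\alpha .\tag{8}$$
This proves the claim by induction.

*The output.* Since $h_{0,\ell}=\varphi$, the total noise is
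$$\zeta=\sum_{t=1}^{3\ell}h_{t,\ell}(F)\zeta_t+\sum_{s=1}^\ell F^{\ell-s}\zeta_s'.$$
By (7) and (8) with $j=\ell$, we have $\mathbb E\|P\zeta\|^2\le(27\rho\alpha)^2$. The summands are uncorrelated, so $P^\perp\zeta$ has covariance at most $(\varsigma^2/d)I$, where
$$\varsigma=\sum_{t=1}^{3\ell}(81\rho)^\ell\rho\,u_{t-1}+\sum_{s=1}^\ell\rho^{\ell-s+1}[w_{s-1}]\le\frac{15\ell(81\rho)^\ell}{\theta}\rho\alpha+1296\rho\alpha\le1297\rho\alpha .$$
Both noise bounds follow, since $27^2+1297^2<1300^2$. ∎

*Proof of Proposition 1.* We first count resources, using $m\tau\le H<4m\tau$ and $t^*,\ell=O(\log(d/m))$.

- Step 2 uses $O(m\log(d/m))$ rounds and $O\big((\lambda d/\tau^2+m)\log(d/m)\big)$ samples.
- Steps 3 and 4 use $O(m)$ rounds and $O(\lambda dm/\epsilon^2+m)$ samples.
- $\operatorname{Filter}_J$ uses $O(\ell J)$ rounds and $O\big(\ell(\lambda dJ^2/H^2+J)\big)$ samples. The sum over $J=4,16,\dots,H/\tau$ is geometric, and obeys the same bounds as step 2.

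Since $m\log(ed/m)\le d$, this gives the stated costs.

We turn to accuracy. Step 3 has $\mathbb E\|\hat\nu_\Pi-\Pi\nu\|^2\le2\epsilon^2/C$. In step 4, write $b=S^T\mu+\xi$. Then $\mathbb E\|\xi\|^2\le2\lambda\,\mathbb E\|S\|_F^2/n_0\le2\epsilon^2/C$. Also $\mathbb E\|S^TP^\perp\mu\|^2=\|P^\perp\mu\|^2$.

For large $C$, Markov's inequality and (2) show that the following all hold with probability at least $0.97$:
$$\|\hat\nu_\Pi-\Pi\nu\|\le\epsilon/8,\qquad\|\xi\|\le\epsilon/800,\qquad\|S^TP^\perp\mu\|\le10\|P^\perp\mu\|,$$
$$\|S\|\le1/\theta,\qquad\|S\|_F^2\le9d,\qquad\|PS\|\le2,\qquad\|P(I-SS^T)P\|\le1/16 .$$
Condition on such a realization of steps 3 and 4. Define the norm
$$\mathcal N(v)=\|v\|+16\|S^TP^\perp v\| ,$$
and let $e_j=\mu_j-\mu$ and $\tau_j=H/4^j\ge\tau$.

Consider iteration $j$, in which $J=4^j$. Its input $g$ satisfies $g-\mu=(I-SS^T)e_{j-1}+S\xi$. Splitting $e_{j-1}$ into its $P$ and $P^\perp$ parts gives
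$$\|P(g-\mu)\|\le\tfrac18\mathcal N(e_{j-1})+2\|\xi\|,\qquad\theta\|g-\mu\|\le3\mathcal N(e_{j-1})+\|\xi\| .$$
By (4), the quantity $\alpha$ of Lemma 3 is then at most $2L\sqrt{\tau_j}+4\mathcal N(e_{j-1})+3\|\xi\|$.

Now decompose the new error as
$$e_j=(\varphi(F)-I)P\mu+\varphi(F)P(g-\mu)-P^\perp\mu+\varphi(F)P^\perp g+\zeta .$$
We bound $\mathcal N$ on the five terms in order.

1. The first lies in the range of $P$. By (5) and (4) it contributes at most $2\|(I-F)\mu\|\le2L\sqrt{\tau_j}$.
2. The second also lies in the range of $P$, and contributes at most $\frac18\mathcal N(e_{j-1})+2\|\xi\|$.
3. The third contributes at most $161L\sqrt{\rho\tau}$, by (4).
4. The fourth contributes at most $(1+16/\theta)\rho\theta\alpha\le17\rho\alpha$, by Lemma 3.
5. The filter uses fresh agents, so Lemma 3 applies with $S$ fixed. It gives $\mathbb E\mathcal N(\zeta)\le1300\rho\alpha\,(1+16\|S\|_F/\sqrt d)\le49\cdot1300\rho\alpha$.

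Since $\rho\le200^{-5}$, adding these bounds gives
$$\mathbb E\mathcal N(e_j)\le\tfrac14\mathbb E\mathcal N(e_{j-1})+4L\sqrt{\tau_j}+3\|\xi\| .$$
By (4), $\mathcal N(e_0)\le2L\sqrt{\tau_0}$. Induction yields $\mathbb E\mathcal N(e_j)\le8L\sqrt{\tau_j}+4\|\xi\|$.

As $\tau_{j^*}=\tau$, Markov's inequality gives $\|e_{j^*}\|\le200L\sqrt\tau+\epsilon/8$ with probability at least $0.96$. Adding the error of $\hat\nu_\Pi$ proves the bound. The total failure probability is at most $0.03+0.03+0.04$. ∎

*Proof of Remark 2.* Let the budgets be $r$ rounds and $N$ samples, and let $C''$ be a large constant. Consider each $m'\le d$ that is a power of two or equals $d$, and that satisfies $m'\log(ed/m')\le r/C''$. Run Algorithm 1 with $m'$, choosing its inputs $\epsilon'$ and $\tau'$ so that
$$\frac{\lambda dm'}{\epsilon'^2}=\frac{\lambda d\log(d/m')}{\tau'^2}=\frac N{C''\log(2d)} .$$
When $m'=d$, the input $\tau'$ is not used. Test the $O(\log(2d))$ resulting rules on equal shares of $N/2$ fresh agents, and return the one with the best mean outcome. Under the assumptions of the remark, Proposition 1 and a geometric sum show that this respects both budgets.

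Under those assumptions some $m'\in[m,2m]$ is tried, and $\sigma_{m'+1}(A)=0$. By Proposition 1, its rule is $\epsilon/2$-optimal with probability at least $0.9$. Moreover, $N$ is at least a large multiple of $\lambda\epsilon^{-2}\log^2(2d)$. By Chebyshev's inequality and a union bound, all test means are then accurate to $\epsilon/4$ with probability at least $0.9$. ∎

### A.2 Lower Bounds

**The instances.** There is one hidden feature, and $\omega^*$ is its coordinate vector. Let $x\sim N(0,\lambda I)$ and $\eta=0$. For $W\in\mathbb R^{d\times k}$ and $u\in\mathbb R^k$, set
$$M=\begin{pmatrix}(16\epsilon/L)\,W\\(L/4)\,u^T\end{pmatrix},\qquad\beta=4\epsilon,\qquad\gamma=\frac{256\epsilon^2}{L^2}\le\beta .$$
Then $A=\gamma WW^T$ and $\nu=\beta Wu$. One may append a constant feature that agents cannot move, as in the convention of Shavit et al. It carries no information and changes $d$ by one.

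Index time by samples, and pad the algorithm so that it takes exactly $N$. Let $\omega_t$ be the rule shown to agent $t$, and let $\omega_{N+1}$ be the output. Given the parameters and the past,
$$(z_t,y_t)\sim N\Big(\big(\gamma WW^T\omega_t,\ \beta\langle Wu,\omega_t\rangle\big),\ \lambda I\Big).$$

Define the event
$$\mathcal G=\{\|W\|\le3,\ \|u\|\le2,\ \|Wu\|\ge1/2\}.$$
On $\mathcal G$ we have $\|M\|\le48\epsilon/L+L/2\le L$. So for all parameters in $\mathcal G$, a successful algorithm achieves
$$\langle Wu,\omega_{N+1}\rangle\ge\|Wu\|-\tfrac14\ge\tfrac14\quad\text{with probability at least }\tfrac23.\tag{9}$$

We will put priors on $(W,u)$. Histories include the algorithm's random seed. Unmarked expectations refer to the true process.

**Lemma 4.** *Let $\mathbb Q$ be a process with the same prior, algorithm and noise covariance, in which the conditional mean of observation $s$ is the true one minus $\sqrt\lambda\,\Delta_s$. Here $\Delta_s$ is a function of the parameters and the past. For every nonnegative function $f$ of the parameters and the history up to time $t$,*
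$$\mathbb E\Big[f\exp\Big(-\tfrac12\sum_{s\le t}\|\Delta_s\|^2\Big)\Big]\le(\mathbb E_{\mathbb Q}f^2)^{1/2}.$$

*Proof.* Let $\xi_s$ be the standardized noise under $\mathbb Q$. By the Gaussian likelihood ratio, the left side equals $\mathbb E_{\mathbb Q}[f\exp(\sum_s\langle\Delta_s,\xi_s\rangle-\sum_s\|\Delta_s\|^2)]$. The square of this exponential has $\mathbb Q$-mean one, by successive conditioning. Apply the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 2(a).* We may assume $r+1\le k$. Let $W$ be fixed with orthonormal columns, and let $u$ be uniform on the unit sphere. After a round with rule $\omega$, reveal $\langle u,W^T\omega\rangle$ exactly. The algorithm can simulate the round's samples from this number.

Apply Gram–Schmidt to the vectors $W^T\omega$ for the $r$ rules and the output, inserting an arbitrary new direction whenever one is dependent. Given the seed and the earlier coordinates of $u$ in this system, the rest of $u$ is rotationally invariant. So these $r+1$ coordinates have the same joint law as $r+1$ fixed coordinates. Hence
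$$\mathbb E\langle Wu,\omega_{N+1}\rangle^2\le(r+1)/k .$$
By (9) with $\|Wu\|=1$, the left side is at least $\frac23\cdot\frac9{16}=\frac38$. ∎

*Proof of Theorem 2(b) and (d).* We use a single action, padding $M$ with zero columns. Let $u=1$ and $W=w\sim N(0,I/d)$. For large $d$ we have $\Pr(\mathcal G)\ge1/2$.

Let $\mathbb Q$ be the process in which the features $z_t$ are pure noise and the outcome channel is unchanged. Under $\mathbb Q$, the posterior of $w$ at time $t$ is $N(\bar w_t,C_t)$, where
$$C_t^{-1}=dI+\frac{\beta^2}\lambda\sum_{s\le t}\omega_s\omega_s^T .$$
The matrix $I-dC_t$ has eigenvalues in $[0,1]$, rank at most $r$, and trace at most $\beta^2t/(\lambda d)$. Therefore
$$\log\det(2I-dC_t)\le\operatorname{tr}(I-dC_t)\le\iota_t:=\min\{r,\ \beta^2t/(\lambda d)\}.$$

The Gaussian moment generating function gives
$$\mathbb E_{\mathbb Q}\big[e^{d\|w\|^2/4}\mid\text{history}\big]\ge2^{d/2}\det(2I-dC_t)^{-1/2}\,e^{d\|\bar w_t\|^2/4}.$$
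The left side has mean $2^{d/2}$, so $\mathbb E_{\mathbb Q}e^{d\|\bar w_t\|^2/4}\le e^{\iota_t/2}$.

Given the history, $\langle w,\omega_{t+1}\rangle$ is Gaussian. Its variance is at most $1/d$, and its mean is at most $\|\bar w_t\|$ in absolute value. Thus
$$\mathbb E_{\mathbb Q}e^{d\langle w,\omega_{t+1}\rangle^2/8}\le\sqrt{4/3}\;\mathbb E_{\mathbb Q}e^{d\|\bar w_t\|^2/6}\le2e^{\iota_t/2}.$$

Apply Lemma 4 with $f=1_{\mathcal G}\,e^{d\langle w,\omega_{t+1}\rangle^2/16}$. On $\mathcal G$ we have $\|\Delta_s\|^2\le9\gamma^2\langle w,\omega_s\rangle^2/\lambda$, so
$$\mathbb E\Big[\exp\Big(\frac d{16}\langle w,\omega_{t+1}\rangle^2-\frac{9\gamma^2}{2\lambda}\sum_{s\le t}\langle w,\omega_s\rangle^2\Big)\ \Big|\ \mathcal G\Big]\le2\sqrt2\,e^{\iota_t/4}.$$
Put $X_t=d\,\mathbb E[\langle w,\omega_t\rangle^2\mid\mathcal G]$ and $\vartheta=72\gamma^2/(\lambda d)$. Jensen's inequality yields
$$X_{t+1}\le17+4\iota_t+\vartheta\sum_{s\le t}X_s\qquad(0\le t\le N).\tag{10}$$
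By (9), $X_{N+1}\ge d/24$. Note also that $1/\vartheta=\Theta(\lambda d\kappa/\epsilon^2)$.

Using $\iota_t\le r$ in (10), induction gives $X_{N+1}\le21r(1+\vartheta)^N$. Hence $\vartheta N\ge\log(d/(504r))$.

We also have $4\iota_t\le\vartheta\kappa t$. So (10) gives $X_{t+1}+\kappa\le17+\kappa+\vartheta\sum_{s\le t}(X_s+\kappa)$, and induction gives $X_{N+1}+\kappa\le(17+\kappa)(1+\vartheta)^N$. As $\kappa\ge10^4$ and $d$ is large,
$$\vartheta N\ge\log\Big(1+\frac d{100\kappa}\Big)\ge\frac1{100}\log\Big(1+\frac d\kappa\Big).$$
This proves (b).

For (d), first suppose the algorithm is non-adaptive. Then $\omega_s$ is independent of $w$ for $s\le N$, so $X_s\le2$. If instead the algorithm ignores the features, the joint law of $w$ and the rules does not depend on $\gamma$, so (10) holds with $\vartheta=0$. In both cases
$$d/24\le17+148\beta^2N/(\lambda d),$$
which proves (d). ∎

For part (c), let $W$ have independent $N(0,1/d)$ entries, and let $u\sim N(0,I/k)$ be independent of $W$. Define
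$$b_t=W^T\omega_t,\qquad D_t=kI+\frac{\beta^2}\lambda\sum_{s\le t}b_sb_s^T,\qquad\Psi_t=\log\det(D_t/k),\qquad\psi_t=\frac1k\mathbb E[1_{\mathcal G}\Psi_t].$$
The next lemma says that a rule can have a large overlap only with planted directions that have already been heavily explored.

**Lemma 5.** *Let $\chi_t=b_{t+1}^TD_t^{-1}b_{t+1}$. Then $\mathbb E[1_{\mathcal G}\chi_t]\le240(1+\psi_t)/d$.*

*Proof.* Write $b=b_{t+1}$ and $D=D_t$. For $a\in\mathbb R^k$, let
$$Y(a)=\tfrac d8\langle a,b\rangle^2-7a^TDa .$$

Fix a unit vector $a$, and let $w=Wa$. Let $\mathbb Q$ generate the observations from $W(I-aa^T)$ in place of $W$. Under $\mathbb Q$, the vector $w\sim N(0,I/d)$ is independent of the history. Since $\langle a,b\rangle=\langle w,\omega_{t+1}\rangle$, we get $\mathbb E_{\mathbb Q}e^{d\langle a,b\rangle^2/4}\le\sqrt2$.

The two conditional means of observation $s$ differ by $\langle a,b_s\rangle\,(\gamma w,\ \beta\langle a,u\rangle)$. On $\mathcal G$ this gives $\|\Delta_s\|^2\le13\beta^2\langle a,b_s\rangle^2/\lambda$, so $\frac12\sum_{s\le t}\|\Delta_s\|^2\le7a^TDa$. Lemma 4 now shows that $\mathbb E[1_{\mathcal G}e^{Y(a)}]\le2^{1/4}$.

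The function $Y$ is a quadratic form, and $e^{sx}\le1+e^x$ for $s\in[0,1]$. So $\mathbb E[1_{\mathcal G}e^{Y(a)}]\le3$ for every $a$ in the unit ball. Let $Z$ be the average of $e^{Y(a)}$ over that ball. By Fubini's theorem, $\mathbb E[1_{\mathcal G}Z]\le3$.

We now bound $Z$ from below for each realization. Suppose $b\ne0$, and put
$$a_*=\frac{D^{-1}b}{\|D^{-1}b\|},\qquad q=a_*^TDa_*\ge k .$$
Then $\langle a_*,b\rangle^2=\chi_tq$. Consider the ellipsoid $\{a_*/2+v:\ v^TDv\le k/4\}$. It lies in the unit ball because $D\succeq kI$, and it occupies a fraction $2^{-k}e^{-\Psi_t/2}$ of the ball's volume.

By symmetry in $v$, the average of $\langle a,b\rangle^2$ over the ellipsoid is at least $\chi_tq/4$. Likewise, the average of $a^TDa$ is at most $q/4+k/4\le q/2$. Jensen's inequality gives
$$\log Z\ge-k\log2-\frac{\Psi_t}2+q\Big(\frac{d\chi_t}{32}-\frac72\Big).$$
Using $\log Z\le Z$ and $q\ge k$, we obtain
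$$\frac{d\chi_t}{32}\le\frac92+\frac{Z+\Psi_t/2}k .$$
This also holds when $b=0$. Multiply by $1_{\mathcal G}$ and take expectations. ∎

*Proof of Theorem 2(c).* If $k$ is below an absolute constant, the claim follows from (b), because $\kappa\log(1+d/\kappa)\ge\log2$. So assume $k$ is large. By the Fact, $\Pr(\mathcal G^c)\to0$ as $k\to\infty$, uniformly in $d\ge k$.

The matrix determinant lemma gives $\Psi_{t+1}-\Psi_t=\log(1+\beta^2\chi_t/\lambda)\le\beta^2\chi_t/\lambda$. By Lemma 5 and $\psi_0=0$,
$$1+\psi_N\le\Big(1+\frac{240\beta^2}{\lambda dk}\Big)^N.\tag{11}$$

It remains to show that success forces $\psi_N=\Omega(1)$. Given $W$ and the full history, $u$ is Gaussian with covariance $D_N^{-1}$ and some mean $\bar u$. We have $\mathbb E\|u\|^2=1$. Applying $1-1/x\le\min(1,\log x)$ to the eigenvalues of $D_N/k$ gives
$$\mathbb E\|\bar u\|^2=\mathbb E[1-\operatorname{tr}D_N^{-1}]\le\psi_N+\Pr(\mathcal G^c).$$

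The vector $b_{N+1}$ is determined by $W$ and the history, and it has norm at most $3$ when $\|W\|\le3$. Together with (9), this gives
$$\frac{\Pr(\mathcal G)}{24}\le\mathbb E\big[1_{\{\|W\|\le3\}}\langle u,b_{N+1}\rangle^2\big]\le9\Big(\mathbb E\|\bar u\|^2+\frac1k\Big)\le9\Big(\psi_N+\Pr(\mathcal G^c)+\frac1k\Big).$$
For large $k$ it follows that $\psi_N\ge1/500$. Then (11) gives $N=\Omega(\lambda dk/\epsilon^2)$. ∎

### A.3 Minimax Rates

*Proof of Corollary 1.* The lower bounds follow from Theorem 2(b) and (c). For the second one, note that $\log(d/(504r))=\Omega(\log(1+d/r))$ when $r\le d/C'$.

For the first upper bound, suppose $\kappa\ge d$. Take $m=d$ in Theorem 1, and use $\kappa\log(1+d/\kappa)\ge d\log2$. If instead $\kappa<d$, take $m=\max(k,\lceil\kappa\rceil)$. Then $m\le k+2\kappa$, and both $\log(d/m)$ and $\log 2$ are at most $\log(1+d/\kappa)$.

For the second upper bound, let $C_0m\log(ed/m)$ bound the number of rounds in Theorem 1, with $C_0\ge1$. Let $m_r$ be the largest $m\le d$ for which this is at most $r$. Then $k\le m_r<d$. By maximality and the inequality $m\log(ed/m)\le2\sqrt{md}$, we have $d/m_r=O((d/r)^2)$.

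Take $m=\max\{k,\min(\lceil\kappa\rceil,m_r)\}$. Since $m\le m_r$, the round budget is respected. Moreover $m\le k+2\kappa$ and $\log(d/m)=O\big(\log(1+d/\min(\kappa,r))\big)$, where the last logarithm is at least $\log2$. Substituting these bounds into (1) completes the proof. ∎
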